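# Instability in the Gap Between TD and Target Networks: Sharp Thresholds for Lagged Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Value learning by bootstrapping is usually tied to a lagging copy of the weights, through a Target Network (TN) or through Functional Regularization (FR). Piché et al. showed that TN can make a convergent off-policy TD(0) iteration diverge. They also showed that FR preserves convergence when its period is long and its weight is small enough for the problem at hand. We determine which weights can destabilize linear TD(0), in a family that contains both methods. Instability does not need off-policy data. For on-policy problems with horizon $H=1/(1-\gamma)$, the TN regularizer with relative weight $\lambda$ can cause divergence from $\lambda=(2\pi+o(1))/(H\log H)$ up to $\lambda=1-\Theta(H^{-1/2})$. FR can cause divergence from $\kappa=(2\pi+o(1))/(H\log H)$ up to $\kappa=\Theta(\sqrt H)$. Outside these windows, with small step sizes, both converge for every update period. Off-policy, the same thresholds hold for an effective discount factor, and once that factor exceeds one, every nonzero weight can cause divergence.

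## 1 Introduction

Temporal Difference (TD) learning fits a value function to targets built from its own predictions. Since the targets move with the weights, most deep Reinforcement Learning algorithms keep a second copy of the weights and refresh it every $T$ steps (Mnih et al., 2015).

Piché et al. (2023) wrote the resulting update as TD(0) plus an implicit regularizer, which need not be the gradient of a convex function. Their Theorem 3.1, supported by an off-policy example, says that this term can turn convergence into divergence. They proposed a convex replacement, FR, with a free weight $\kappa$. Their Proposition 3.2 says that FR converges whenever TD(0) does, for small enough $\kappa$ and large enough $T$. Later work gave spectral criteria and further examples for the standard TN (Fellows et al., 2023; Wu et al., 2025; Lee, 2026).

These results do not say which weights are harmful, whether convexity offers protection at finite $T$, or whether off-policy data are needed. We answer all three questions.

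**Contributions:**

1. The TN regularizer at any fixed fraction of its usual weight, and FR at any fixed $\kappa>0$, can destabilize *on-policy* TD(0). Four features suffice.
   **Evidence:** Corollary 3.3, Appendix A.4 and the example in Section 4.
2. We locate both edges of the unstable window: the lower edge with its exact leading constant $2\pi$, and the upper edge up to a constant factor. Outside the window, convergence holds for every period and dimension.
   **Evidence:** Theorem 3.2(c), proved in Appendices A.2–A.6.
3. We give the exact amount of distribution mismatch at which the standard TN starts to destabilize TD(0). Past it, every nonzero regularizer in the family does so too.
   **Evidence:** Theorem 3.2 and Appendix A.6.

## 2 Background

**Preliminaries.** A policy in a finite Markov Decision Process induces a stochastic matrix $P$ on state-action pairs. Let $R$ be the reward vector and $\gamma\in(0,1)$ the discount factor. Let $D=\operatorname{diag}(d)$ be a positive sampling distribution. We say that the *mismatch* is at most $\chi\ge1$ if

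$$\sum_x d(x)P(x,x')\le\chi\,d(x')\qquad\text{for all }x'.$$

The case $\chi=1$ is exactly the on-policy case, in which $d$ is stationary.

**Linear Function Approximation.** Let $Q_w=\Phi w$, where $\Phi$ has $p$ independent columns, and put

$$C=\Phi^\top D\Phi,\qquad B=\gamma\Phi^\top DP\Phi,\qquad A=C-B.$$

The expected TD(0) update is $w\leftarrow w+\eta(\Phi^\top DR-Aw)$. We write $\mathcal P(\gamma,\chi)$ for the class of all such problems with discount $\gamma$ and mismatch at most $\chi$. Its *effective discount* is $g=\gamma\sqrt\chi$.

**Notation.** We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{He}X=(X+X^*)/2$. A matrix is *stable* if all its eigenvalues have positive real part. Logarithms are natural.

## 3 Lagged Regularization Between TD and Target Networks

### 3.1 One family containing both regularizers

For $\kappa\ge0$ and $\lambda\in[0,1]$, consider the loss

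$$\tfrac12\big\|R+\gamma P\big(\lambda Q_{\bar w}+(1-\lambda)\lceil Q_w\rceil\big)-Q_w\big\|_D^2+\tfrac\kappa2\|Q_w-Q_{\bar w}\|_D^2,$$

where $\lceil\cdot\rceil$ stops the gradient and $\bar w\leftarrow w$ every $T$ steps. The update is

$$w_{t+1}=w_t+\eta\big[\Phi^\top DR-Aw_t-S(w_t-\bar w)\big],\qquad S=\kappa C+\lambda B. \tag{1}$$

Here $B(w-\bar w)$ is the implicit TN regularizer of Piché et al. The choice $(\kappa,\lambda)=(0,0)$ is TD(0), $(0,1)$ is TN, and $(\kappa,0)$ is FR.

Put $L=A+S$, and let $w^*$ solve $Aw^*=\Phi^\top DR$. Within a period,
$$w_{t+1}-\bar w=(I-\eta L)(w_t-\bar w)-\eta A(\bar w-w^*).$$
One period therefore multiplies $\bar w-w^*$ by

$$M_{\eta,T}=I-\eta\sum_{j=0}^{T-1}(I-\eta L)^jA.$$

Our thresholds depend on the two weights only through the *lag fraction*

$$\boxed{\beta=\frac{\kappa+\lambda}{1+\kappa}\in[0,1].}$$

TD(0) has $\beta=0$, TN has $\beta=1$, and FR has $\beta=\kappa/(1+\kappa)$.

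### 3.2 Stability of lagged regularization

**Definition 3.1.** The pair $(\kappa,\lambda)$ is *safe* on $\mathcal P(\gamma,\chi)$ if every problem in the class has an $\eta_0>0$ such that $\rho(M_{\eta,T})<1$ for all $0<\eta<\eta_0$ and all $T\ge1$.

It is *destabilizing* if there are a problem in the class and a nonempty open interval $\mathcal I\subset(0,\infty)$ with the following property. For all sufficiently small $\eta$, we have $\rho(I-\eta A)<1$, but $\rho(M_{\eta,T})>1$ whenever $\eta T\in\mathcal I$.

In the second case TD(0) converges, while (1) diverges exponentially from almost every initial point.

**Theorem 3.2 (Which lagged regularizers destabilize TD).** *Fix $\gamma\in(0,1)$ and $\chi\ge1$, and let $g=\gamma\sqrt\chi$. The following hold on $\mathcal P(\gamma,\chi)$.*

*(a) If $g>1$, then $(\kappa,\lambda)$ is destabilizing whenever $\beta>0$. Two features suffice, and $\mathcal I$ can be taken unbounded.*

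*(b) If $g=1$, then $(\kappa,\lambda)$ is destabilizing if and only if $0<\beta<1$.*

*(c) Suppose $g<1$, and let $H=1/(1-g)$. For an absolute constant $c>0$, the pair $(\kappa,\lambda)$ is safe if*

$$\beta\le\frac{2\pi}{H(\log H+27)}\qquad\text{or}\qquad\beta\ge1-\frac{c}{\sqrt H}.$$

*Conversely, for every $\varepsilon>0$ and all $H\ge H_0(\varepsilon)$, it is destabilizing if*

$$\frac{2\pi+\varepsilon}{H\log H}\le\beta\le1-\frac{1500}{\sqrt H}.$$

*Moreover, whenever $\beta(1-\beta)^2H\ge10^6$, it is destabilizing with four features.*

*Proof.* See Appendix A. ∎

For $(\kappa,\lambda)=(0,1)$, the theorem says that the standard TN is destabilizing if and only if $\gamma^2\chi>1$. This case contains Theorem 3.1 of Piché et al. Parts (a) and (b) take little extra work, and the main content is (c). Taking $\chi=1$ there gives the following.

**Corollary 3.3 (On-policy instability).** *Let $\chi=1$, so that $H=1/(1-\gamma)$. The safe ranges below hold for all $H$, and the destabilizing ranges hold for $H$ large enough in terms of $\varepsilon$.*

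| Method | Safe | Destabilizing | Safe |
|---|---|---|---|
| Weighted TN ($\kappa=0$) | $\lambda\le\frac{2\pi}{H(\log H+27)}$ | $\frac{2\pi+\varepsilon}{H\log H}\le\lambda\le1-\frac{1500}{\sqrt H}$ | $\lambda\ge1-\frac c{\sqrt H}$ |
| FR ($\lambda=0$) | $\kappa\le\frac{2\pi}{H(\log H+27)}$ | $\frac{2\pi+\varepsilon}{H\log H}\le\kappa\le\frac{\sqrt H}{1600}$ | $\kappa\ge\frac{\sqrt H}c$ |

*In particular, $(\kappa,\lambda)$ is safe on-policy for every discount factor if and only if $\kappa=\lambda=0$ or $\lambda=1$.*

Convexity of the regularizer is therefore no guarantee of stability. On our on-policy examples, FR diverges while TD(0) converges and TN converges for every period. This is consistent with Proposition 3.2 of Piché et al. When $g<1$, all of these methods converge for small $\eta$ and large $\eta T$, so an analysis of the limit $T\to\infty$ cannot detect the instability.

If the weight may depend on the problem, the restriction to long periods can also be removed for arbitrary mismatch.

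**Proposition 3.4.** *Suppose $\rho(I-\eta A)<1$, and take an induced norm with $q=\|I-\eta A\|_\circ<1$. If $q'=q+2\eta\|S\|_\circ<1$, then (1) converges for every $T$.*

*Proof.* The errors satisfy $e_{t+1}=(I-\eta A)e_t-\eta S(e_t-\bar e)$. Starting from $e_0=\bar e$, induction gives $\|e_t\|_\circ\le q'\|\bar e\|_\circ$ for $1\le t\le T$. ∎

**Connection to sampled-data control:** Copying and then freezing $\bar w$ is a sample-and-hold operation. Our analysis of the lower edge uses the classical aliasing formula for such systems (Åström & Wittenmark, 1997). Sampling is known to degrade passivity (see Xu et al., 2018). Here the $k$-th alias has weight of order $1/k$, and the dynamics can resonate with about $\sqrt H$ aliases. Their sum produces $\log H$, in the same way as the Lebesgue constants of Fourier series.

## 4 An On-Policy Example

### 4.1 Set-up

The following test, proved in Appendix A.4, reduces the search for an example to a scalar computation.

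**Proposition 4.1 (Four-feature test).** *Let $g<1$, $a=1-\beta$ and $x>0$. Let $z_1,z_2\in\mathbb C$ satisfy $(1-g^2)|z_j|^2\le2\operatorname{Re}z_j-1$. Define*

$$\frac1\sigma=\frac12\sum_{j=1}^2\frac1{\beta+a/z_j},\qquad h=\frac{\sigma}{e^{x\sigma}-1},\qquad \Theta=2a+\operatorname{Re}\big[(\beta+h/2)(z_1+z_2)\big].$$

*If $\Theta<1/(1+\kappa)$, then $(\kappa,\lambda)$ is destabilizing with four features.*

### 4.2 Results

Take $\chi=1$, $\gamma=0.9999$ and $\beta=1/2$. Choose $z_1=2+120i$, $z_2=0.6+1.5i$ and $x=1.5$. Both constraints hold, and

$$\sigma\approx0.5785-0.1111i,\qquad h\approx0.41731+0.03986i,\qquad\Theta\approx0.421<\tfrac12.$$

So FR with its default weight $\kappa=1$ can diverge on-policy, at a discount factor used in the experiments of Piché et al. The same holds for bootstrapping from the average of the online and target networks ($\kappa=0$, $\lambda=1/2$). The proof of Theorem 3.2 does not use this numerical evaluation.

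## 5 Related work

The closest work is Piché et al. (2023), from which we take FR and the decomposition behind (1). Tsitsiklis & Van Roy (1997) proved convergence of on-policy TD, and the norm bound in Lemma A.1 is their argument with the factor $\chi$ retained.

Most later theory concerns the standard TN. Lee & He (2019) analyze target-based TD. Zhang et al. (2021) obtain off-policy stability with added projections and regularization. Fellows et al. (2023) give conditions under which long periods stabilize TD. Asadi et al. (2023) prove contraction for every period when the strong convexity of the inner loss dominates its sensitivity to the target. Our case $\lambda=1$, $g\le1$ is an elementary relative of these results.

Wu et al. (2025) view the period as a preconditioner, as our formula for $M_{\eta,T}$ does. They give problem-by-problem convergence criteria and examples separating TD from fitted iteration. Lee (2026) treats linear Q-learning and notes that intermediate periods are not ordered by the two endpoints. In these works the inner loop is a regression on a frozen target. For $\lambda<1$ the inner matrix $L$ need not be symmetric, and this asymmetry creates the window in Theorem 3.2(c).

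Other sources of instability are known. Manek & Kolter (2022) show that ridge regularization can induce divergence off-policy, and Zhang & Zhang (2026) study unequal inner step sizes. Our examples for $\chi=1$ are on-policy, leave the TD fixed point unchanged, and use arbitrarily small constant steps. We know of no earlier on-policy divergence result for FR, nor of matching bounds on its weight.

## 6 Limitations

1. The constant at the upper edge of the window is not determined, and we have not optimized $1500$ or $10^6$.
2. The thresholds are worst-case statements. The construction attaining $2\pi$ uses $H^{1/2-o(1)}$ features and needs very large $H$. Divergence in the four-feature examples can be slow.
3. We study expected updates for linear policy evaluation. With independent samples the mean iterate obeys (1), so divergence carries over to the mean. We prove no stochastic convergence result.
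4. The step-size bound $\eta_0$ is uniform in $T$ but depends on the problem.

## 7 Conclusion

TD(0) and TN are both stable on-policy, yet every fixed regularizer strictly between them can diverge once the horizon is long enough. The lag fraction $\beta$ and the effective discount $\gamma\sqrt\chi$ determine when this can happen. For FR, a guarantee over all on-policy problems and periods requires a weight below about $2\pi/(H\log H)$, or one of order at least $\sqrt H$.

## A Proofs for the linear case

Put $s=\kappa+\lambda$ and $a=1-\beta$, so that

$$L=sC+(1-\lambda)A=(1+\kappa)(C-aB).$$

A pair $(C,B)$ of real $p\times p$ matrices is *admissible* if $C\succ0$ and $K=C^{-1/2}BC^{-1/2}$ satisfies $\|K\|\le g$. If $g<1$, then $\operatorname{He}A\succ0$ and $\operatorname{He}L\succ0$, so $A$ and $L$ are stable.

### A.1 Supporting lemmas

**Lemma A.1 (Which pairs occur).** *Every problem in $\mathcal P(\gamma,\chi)$ gives an admissible pair. Every admissible pair is a limit of pairs given by problems in $\mathcal P(\gamma,\chi)$ with the same $p$.*

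*Proof.* Jensen's inequality gives $\|Py\|_D^2\le\sum_{x,x'}d(x)P(x,x')y(x')^2\le\chi\|y\|_D^2$. Cauchy–Schwarz then gives $\|K\|\le g$.

For the converse we may assume $K=gU$ with $\|U\|<1$. Let $X,X'$ be jointly Gaussian, each with law $N(0,I_p)$, with $\mathbb E[XX'^\top]=U$. Choose a finite-valued map $q$ with $q(X)$ arbitrarily close to $X$ in $L^2$. Let $d_0$ be the law of $q(X)$, and on its support define
$$P_0(y,y')=\Pr\big(q(X')=y'\mid q(X)=y\big).$$
Then $d_0$ is stationary for $P_0$, and all entries of $P_0$ are positive.

Take one action, zero reward, and states $(j,y)$ with $0\le j<m$. A transition increases $j$ by one modulo $m$ and moves $y$ according to $P_0$. Put $d(j,y)=\chi^{-j}d_0(y)/Z_m$, where $Z_m$ normalizes $d$. The mismatch is then at most $\chi$. Give state $(j,y)$ the feature vector $(Z_m\chi^j/m)^{1/2}C^{1/2}y$. Then

$$\Phi^\top D\Phi=C^{1/2}\,\mathbb E[q(X)q(X)^\top]\,C^{1/2},$$

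$$\gamma\Phi^\top DP\Phi=\gamma\,\frac{(m-1)\sqrt\chi+\chi^{-(m-1)/2}}{m}\;C^{1/2}\,\mathbb E[q(X)q(X')^\top]\,C^{1/2}.$$

These tend to $C$ and $B$ as $q$ is refined and $m\to\infty$. In particular, $\Phi$ eventually has full rank. For $\chi=1$ we can keep $m=1$, which gives an ergodic chain. ∎

Define
$$M(\tau)=I-\Big(\int_0^\tau e^{-tL}\,dt\Big)A,\qquad M=M(1).$$
When $L$ is stable, $M(\infty)=I-L^{-1}A=L^{-1}S$.

**Lemma A.2 (Removing the step size).**

*(i) If $g<1$ and $\rho(M)<1$ for every admissible pair, then $(\kappa,\lambda)$ is safe.*

*(ii) If some admissible pair has $A$ stable and $\rho(M)>1$, then $(\kappa,\lambda)$ is destabilizing with the same $p$. If instead $A$ and $L$ are stable and $\rho(M(\infty))>1$, the same holds with $\mathcal I$ unbounded.*

*Proof.* If $\eta\to0$ and $\eta T\to\tau\in(0,\infty)$, then $M_{\eta,T}\to M(\tau)$ by convergence of Euler's method. When $L$ is stable this also holds for $\tau=\infty$. Indeed, $M_{\eta,T}=I-(I-(I-\eta L)^T)L^{-1}A$, and in a Lyapunov norm $I-\eta L$ has norm at most $1-c_L\eta$ for some $c_L>0$ and all small $\eta$.

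(i) Replacing $(C,B)$ by $(\tau C,\tau B)$ preserves admissibility and turns $M$ into $M(\tau)$. Hence $\rho(M(\tau))<1$ for all finite $\tau>0$. Also $M(\infty)$ is similar to $((1+\kappa)I-(1-\lambda)K)^{-1}(\kappa I+\lambda K)$, so
$$\rho(M(\infty))\le\frac{\kappa+\lambda g}{1+\kappa-(1-\lambda)g}<1.$$
Suppose that, for some problem, $\rho(M_{\eta,T})\ge1$ along a sequence with $\eta\to0$. Pass to a subsequence with $\eta T\to\tau\in[0,\infty]$. Continuity of $\rho$ rules out $\tau>0$. If $\tau=0$, then $(I-M_{\eta,T})/(\eta T)\to A$. The eigenvalues of $M_{\eta,T}$ are then $1-\eta T(\alpha+o(1))$ with $\operatorname{Re}\alpha>0$. They eventually lie in the open unit disc, a contradiction.

(ii) The hypotheses are open conditions on $(C,B)$, so by Lemma A.1 an actual problem satisfies them. Stability of $A$ gives $\rho(I-\eta A)<1$ for small $\eta$. The limit above gives $\rho(M_{\eta,T})>1$ when $\eta$ is small and $\eta T$ is close to $1$, or large, respectively. ∎

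### A.2 Convergence for a small lag fraction

Let $g<1$ and $\beta H\Lambda\le1$, where $\Lambda=(\log H+27)/(2\pi)$. We show that $\rho(M)<1$ for every admissible pair.

**Part 1: The eigenvalue equation.** We have $M=e^{-L}+(I-e^{-L})L^{-1}S$. For $|\mu|\ge1$, set

$$X(\mu)=C^{1/2}(\mu I-e^{-L})^{-1}(I-e^{-L})L^{-1}C^{1/2}.$$

If $Mv=\mu v$ with $v\ne0$, then $u=C^{1/2}v$ satisfies $u=X(\mu)(\kappa I+\lambda K)u$. This forces $s\|X(\mu)\|\ge1$. Put $\nu=s+(1-\lambda)/H$. Since $s/\nu=\beta/(\beta+a/H)\le\beta H$, it suffices to prove

$$\sup_{|\mu|\ge1}\nu\|X(\mu)\|<\Lambda. \tag{2}$$

The function $X$ is analytic on $|\mu|\ge1$ and vanishes at infinity. By the maximum principle and continuity, it is enough to bound it at $\mu=e^{i\theta}$ with $0<|\theta|\le\pi$.

Let $\omega_k=\theta+2\pi k$ and $c_k=(1-e^{-i\theta})/(i\omega_k)$. The partial fraction expansion of $\coth$, summed symmetrically, reads $\sum_k(z+i\omega_k)^{-1}=\frac12+(\mu e^z-1)^{-1}$. Subtracting it from its value at $z=0$ gives

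$$\frac{1-e^{-z}}{z(\mu-e^{-z})}=\sum_{k\in\mathbb Z}\frac{c_k}{z+i\omega_k},$$

locally uniformly on $\operatorname{Re}z>0$. Therefore

$$X(\mu)=\sum_kc_kG(i\omega_k),\qquad G(z)=(zC^{-1}+N)^{-1},\qquad N=(1+\kappa)(I-aK).$$

**Part 2: Bounds on $G$.** Let $N_0=\operatorname{He}N\succeq\nu I$. For $\operatorname{Re}z\ge0$ we have $\operatorname{He}(G^{-1})\succeq\nu I$, hence $\operatorname{He}G\succeq\nu G^*G$. This gives

$$\Big\|G-\frac I{2\nu}\Big\|\le\frac1{2\nu},\qquad\|G\|\le\frac1\nu. \tag{3}$$

Since $\|aK\|\le g$, every $u$ satisfies $|\operatorname{Im}u^*Nu|\le g(1-g^2)^{-1/2}\operatorname{Re}u^*Nu$. Thus $\|N_0^{-1/2}NN_0^{-1/2}\|\le(1-g^2)^{-1/2}\le\sqrt H$. On the imaginary axis, $G^*N_0G=GN_0G^*=\operatorname{He}G$, and so $\|GNG\|\le\sqrt H/\nu$. For $F(\omega)=G(i\omega)/\omega$, differentiation gives

$$F'(\omega)=\frac{GNG-2G}{\omega^2},\qquad\|F'(\omega)\|\le\frac{\sqrt H+2}{\nu\omega^2}. \tag{4}$$

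**Part 3: Low frequencies.** Let $m=\lceil\sqrt H\rceil$. We have $|c_0|\le1$, and for $k\ge1$,

$$|c_k|+|c_{-k}|\le\frac2\pi\Big(\frac1{2k-1}+\frac1{2k+1}\Big),\qquad|c_k+c_{-k}|\le\frac4{\pi(4k^2-1)}.$$

Hence $\sum_{|k|\le m}|c_k|\le1+\frac2\pi(1+\log(m+1))$ and $|\sum_{|k|\le m}c_k|\le1+\frac2\pi$. Writing $G=I/(2\nu)+(G-I/(2\nu))$ and using (3), we obtain

$$\nu\Big\|\sum_{|k|\le m}c_kG(i\omega_k)\Big\|\le1+\frac2\pi+\frac{\log(m+1)}\pi .$$

**Part 4: High frequencies.** Let $\Omega=(2m+1)\pi\ge(\sqrt H+2)\pi$. Compare $F(\omega_k)$ with the mean of $F$ over $[(2k-1)\pi,(2k+1)\pi]$. By (4),

$$\Big\|\sum_{|k|>m}F(\omega_k)-\frac1{2\pi}\int_{|\omega|\ge\Omega}F\Big\|\le\int_{|\omega|\ge\Omega}\|F'\|\le\frac2{\pi\nu}.$$

The function $G(z)/z$ is analytic on $\{\operatorname{Re}z\ge0,\ |z|\ge\Omega\}$ and is $O(|z|^{-2})$. By Cauchy's theorem, $\int_{|\omega|\ge\Omega}F$ equals, up to sign, the integral of $G(z)/z$ over the right semicircle of radius $\Omega$. By (3), its norm is at most $\pi/\nu$. Since $|1-e^{-i\theta}|\le2$,

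$$\nu\Big\|\sum_{|k|>m}c_kG(i\omega_k)\Big\|\le1+\frac4\pi .$$

Adding the two ranges and using $m+1\le3\sqrt H$ gives
$$2\pi\nu\|X(\mu)\|\le\log H+4\pi+12+2\log3.$$
The constant is less than $27$, which proves (2). ∎

### A.3 Convergence for a lag fraction near one

Let $g<1$.

**Part 1: A second form of the eigenvalue equation.** Define $f(z)=z/(1-e^{-z})$ and $\varphi(z)=f(z)-z=z/(e^z-1)$. Put $C_1=(1+\kappa)C$ and $B_1=C_1^{1/2}KC_1^{1/2}$, so that $L=C_1-aB_1$. The matrix $(I-M)^{-1}=A^{-1}f(L)$ is similar, through $C_1^{1/2}$, to $(1+\kappa)Z$, where

$$\boxed{Z=aI+(I-K)^{-1}(\beta I+W),\qquad W=C_1^{-1/2}\varphi(L)C_1^{-1/2}.} \tag{5}$$

For $\mu\ne1$, the numbers $1-|\mu|$ and $\operatorname{Re}\frac1{1-\mu}-\frac12$ have the same sign. So it suffices to show that every eigenvalue $\zeta$ of $Z$ has $\operatorname{Re}\zeta>1/2$.

Let $u$ be a unit eigenvector for $\zeta$, and define

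$$z=\frac1{1-u^*Ku},\qquad n=u^*(e^{C_1}-I)^{-1}u>0,\qquad E=u^*Wu-n.$$

Multiplying $(\zeta-a)(I-K)u=(\beta I+W)u$ by $u^*$ gives $\zeta=a+z(\beta+n+E)$. Since $|z-1|\le g|z|$, we have $2\operatorname{Re}z\ge1+|z|^2/H$. Consequently,

$$2\operatorname{Re}\zeta-1\ge(a+n)+(\beta+n)\frac{|z|^2}H-2|E||z|. \tag{6}$$

**Part 2: Expanding $E$.** Hold $u$, $C_1$ and $K$ fixed, and regard $E$ as a function of $a\in[0,1/2]$. It vanishes at $a=0$.

Let $\Gamma=\{-1+re^{\pm i\pi/4}:r\ge0\}$. The spectrum of $L$ lies in $|\arg\xi|\le\pi/6$, inside the wedge bounded by $\Gamma$. On this wedge $\varphi$ is analytic and decays exponentially. For $\xi\in\Gamma$ and $x\ge0$ we have $|\xi-x|\ge(1+x)/\sqrt2$. Hence $\mathcal R=(\xi I-C_1)^{-1}$ satisfies $\|\mathcal R\|,\|C_1\mathcal R\|\le\sqrt2$. The resolvent identity gives

$$C_1^{-1/2}\big[(\xi I-L)^{-1}-\mathcal R\big]C_1^{-1/2}=-a\mathcal RK(I+aC_1\mathcal RK)^{-1}\mathcal R=-a\mathcal RK\mathcal R+O(a^2),$$

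with an absolute implied constant. Integrating against $\varphi(\xi)\,d\xi/(2\pi i)$ along $\Gamma$ yields $E=aE'(0)+O(a^2)$, again with an absolute constant.

**Part 3: The derivative.** Differentiating $f(L)^{-1}=\int_0^1e^{-tL}dt$ at $a=0$ gives

$$\frac{d}{da}f(L)\Big|_{a=0}=-f(C_1)\Big[\iint_{r+r'\le1}e^{-rC_1}B_1e^{-r'C_1}\,dr\,dr'\Big]f(C_1),$$

where $r,r'\in[0,1]$. The same expression with the integral over the whole unit square equals $-B_1=dL/da$. Subtracting, and putting $y(r)=e^{-rC_1}f(C_1)u$, we get

$$E'(0)=\iint_{r+r'>1}y(r)^*K\,y(r')\,dr\,dr'.$$

For $x\ge0$ and $0<r\le1$, we have $f(x)\le1+x\le(2/r)e^{rx/2}$. Let $n_0=u^*e^{-C_1}u\le\min(1,n)$. Jensen's inequality gives

$$\|y(r)\|^2\le\frac4{r^2}\,u^*e^{-rC_1}u\le\frac4{r^2}\,n_0^{\,r}.$$

Therefore

$$|E'(0)|\le4\sqrt n\iint_{r+r'>1}\frac{dr\,dr'}{rr'}=\frac{2\pi^2}3\sqrt n .$$

**Part 4: Conclusion.** Parts 2 and 3 give $|E|^2\le c'a^2(a+n)$ for an absolute constant $c'$. Choose $0<c\le1/2$ with $c'c^2<1/2$. If $a\le c/\sqrt H$, then $\beta\ge1/2$ and

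$$|E|^2<\frac{(a+n)(\beta+n)}H.$$

The quadratic in $|z|$ on the right of (6) is then positive, so $\rho(M)<1$. ∎

### A.4 Divergence with four features

**Proof of Proposition 4.1.** We build a complex $2\times2$ pair and identify $\mathbb C^2$ with $\mathbb R^4$. This identification preserves products, adjoints, norms and spectral radii, so it produces a real admissible pair.

Let $\mathbf e=(1,1)^\top/\sqrt2$, and for $y>0$ set

$$K=\operatorname{diag}(1-1/z_1,\;1-1/z_2),\qquad C_1=x\,\mathbf e\mathbf e^\top+y\,(I-\mathbf e\mathbf e^\top).$$

The constraints on $z_j$ say exactly that $\|K\|\le g$. As $y\to\infty$, we have $C_1^{-1/2}\to x^{-1/2}\mathbf e\mathbf e^\top$, and hence

$$L^{-1}=C_1^{-1/2}(I-aK)^{-1}C_1^{-1/2}\to(x\sigma)^{-1}\mathbf e\mathbf e^\top .$$

The limit has distinct eigenvalues, so the spectral projectors converge. One eigenvalue of $L$ tends to $x\sigma$. The other tends to infinity within the sector $|\arg\xi|\le\arcsin g$, where $\varphi\to0$. Thus $\varphi(L)\to\varphi(x\sigma)\mathbf e\mathbf e^\top$ and $W\to h\,\mathbf e\mathbf e^\top$.

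By (5), $\operatorname{Re}\operatorname{tr}Z\to\Theta$. For large finite $y$, one of the two eigenvalues of $(1+\kappa)Z$ therefore has real part below $1/2$. Hence $\rho(M)>1$, and Lemma A.2(ii) applies. ∎

**Choosing the parameters.** Suppose $\beta a^2H\ge10^6$. Take

$$z_j=\frac{1+iq_j}\beta,\qquad q_1=\frac{700}a,\qquad q_2=1,\qquad x=\frac1\beta .$$

The constraints hold because
$$(1-g^2)|z_j|^2\le\frac{2\cdot490001}{Ha^2\beta^2}\le\frac1\beta\le2\operatorname{Re}z_j-1.$$
The number $\sigma'=x\sigma$ is the harmonic mean of $\nu_j=1+a/(1+iq_j)$ for $j=1,2$, and $h=\beta\varphi(\sigma')$. So

$$\Theta=2a+2+\operatorname{Re}\varphi(\sigma')-\tfrac12(q_1+q_2)\operatorname{Im}\varphi(\sigma'). \tag{7}$$

Both $\nu_j$ lie in the closed disc with diameter $[1,2]$. The image of this disc under inversion is convex, so $\sigma'$ lies in the same disc. Moreover, $\operatorname{Im}(1/\nu_1)>0$ and $\operatorname{Im}(1/\nu_2)\ge a/5$. Writing $\sigma'=\xi-i\upsilon$, we obtain $1\le\xi\le2$ and $a/10\le\upsilon\le1/2$.

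Let $\Psi=1/\varphi(\sigma')=\int_0^1e^{t\sigma'}dt$ and $I_0=\int_0^1e^{t\xi}dt\in[e-1,\,3.2]$. Then $1<I_0\cos\frac12\le|\Psi|\le I_0$. Using $\sin t\ge0.95t$ on $[0,\frac12]$,

$$-\operatorname{Im}\Psi\ge0.95\,\upsilon\int_0^1te^{t\xi}dt\ge0.475\,\upsilon I_0 .$$

Therefore $|\varphi(\sigma')|<1$ and $\operatorname{Im}\varphi(\sigma')\ge0.475\,\upsilon/I_0\ge a/70$. By (7), $\Theta<5-5=0$, so Proposition 4.1 applies for every $\kappa$. ∎

### A.5 Divergence down to the lower edge

Let $\ell=\log H$, and assume

$$\frac{2\pi+\varepsilon}{H\ell}\le\beta\le\frac{4\cdot10^6}H .$$

We take $H$ large. All implied constants are absolute. Since $\beta\ge\kappa/(1+\kappa)$, the numbers $\kappa,\lambda,s$ are all $O(1/H)$. Also $s\ge\beta$.

**Part 1: The construction.** Put

$$n=\lfloor\sqrt H/\ell^7\rfloor,\quad\alpha=\ell^{-2},\quad\delta=\ell^{-6},\quad\omega_k=(2k-1)\pi,\quad\epsilon_1=\frac{1+1/\ell}H,\quad\nu=s+(1-\lambda)\epsilon_1 .$$

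On $\mathbb R^{2n}$, define

$$J=\bigoplus_{j=1}^n(\omega_j+\alpha)\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b=\sqrt{2\alpha}\,(1,0,\dots,1,0)^\top,\qquad\Sigma=bb^\top+\delta I .$$

Take $C=\Sigma/\nu$, $A=\epsilon_1C+J/(1-\lambda)$ and $B=C-A$. Then $L=\Sigma+J$.

We have $K=(1-\epsilon_1)I-\hat J$, where $\hat J=C^{-1/2}JC^{-1/2}/(1-\lambda)$ is skew-symmetric and $\|\hat J\|=O(\nu n/\delta)=O(1/(\ell\sqrt H))$. Since $g^2-(1-\epsilon_1)^2\ge1/(H\ell)$,

$$\|K\|^2=(1-\epsilon_1)^2+\|\hat J\|^2\le g^2 .$$

So the pair is admissible.

**Part 2: A determinant.** Let $\psi(z)=\tanh(z/2)/z=\sum_{k\ge1}4/(z^2+\omega_k^2)$. Then

$$I+M=(I+e^{-L})(I+\psi(L)S).$$

The first factor has positive determinant, because $\rho(e^{-L})<1$.

With $\theta=s/\nu\le1$, we can write $S=sC-\lambda A=\theta\Sigma^{1/2}(I+\Delta_0)\Sigma^{1/2}$, where $\|\Delta_0\|\le\|I-K\|=O(H^{-1/2})$. Let $V=[\,b,\ \sqrt\delta I\,]$, so that $VV^\top=\Sigma$. The matrix $U=V^\top\Sigma^{-1/2}$ is an isometry, and $S=\theta V(I+\Delta)V^\top$ with $\Delta=U\Delta_0U^\top$. By Sylvester's determinant identity, $\det(I+M)$ has the sign of

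$$\det\big(I+\theta\,V^\top\psi(L)V(I+\Delta)\big). \tag{8}$$

**Part 3: Estimating $\psi(L)$.** Taking imaginary parts entrywise,

$$\psi(L)=-\sum_{k\ge1}\frac4{\omega_k}\operatorname{Im}(L+i\omega_kI)^{-1}. \tag{9}$$

Let $\mathcal R_k=(J+(\delta+i\omega_k)I)^{-1}$ and $Y_k=b^\top\mathcal R_kb$. The matrix $J$ has an orthonormal eigenbasis, and each coordinate of $b$ in this basis has squared modulus $\alpha$. Hence $\|b^\top\mathcal R_k\|=\|\mathcal R_kb\|$ and

$$Y_k=\sum_{j=1}^n\sum_\pm\frac\alpha{\delta+i(\omega_k\pm(\omega_j+\alpha))},\qquad\operatorname{Re}Y_k>0 .$$

The denominators have the form $\delta+i(2\pi m\pm\alpha)$, where $m$ runs once through $k-n,\dots,k+n-1$. For $m\ne0$ their modulus is at least $\pi|m|$. The value $m=0$ occurs exactly when $k\le n$, and it contributes $\alpha/(\delta-i\alpha)=i+O(\ell^{-4})$. This gives:

| Range | $Y_k$ | $\lVert\mathcal R_k\rVert$ | $\lVert\mathcal R_kb\rVert^2$ |
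|---|---|---|---|
| $k\le n$ | $i+O(1/\ell)$ | $O(\ell^2)$ | $O(\ell^2)$ |
| $n<k\le2n$ | $O(1/\ell)$ | $O(1)$ | $O(1)$ |
| $k>2n$ | $O(\alpha n/k)$ | $O(1/k)$ | $O(\alpha n/k^2)$ |

By the Sherman–Morrison formula,

$$(L+i\omega_kI)^{-1}=\mathcal R_k-\frac{\mathcal R_kbb^\top\mathcal R_k}{1+Y_k},\qquad|1+Y_k|\ge1 .$$

Multiplying by $b$ on the right gives $\mathcal R_kb/(1+Y_k)$, and multiplying by $b^\top$ on the left gives $b^\top\mathcal R_k/(1+Y_k)$. Doing both gives $Y_k/(1+Y_k)$, whose imaginary part is $\frac12+O(1/\ell)$ for $k\le n$. Summing in (9), we obtain

$$\|\psi(L)\|=O(\ell^3),\qquad\|\psi(L)b\|+\|b^\top\psi(L)\|=O(\ell^2),$$

$$\xi:=-b^\top\psi(L)b=\sum_{k\le n}\frac2{\omega_k}+O(1)=\frac{\log n}\pi+O(1)=\frac\ell{2\pi}+O(\log\ell).$$

**Part 4: The sign.** Let $\mathbf e_0$ be the first coordinate vector of $\mathbb R^{2n+1}$. Since $\sqrt\delta=\ell^{-3}$ and $\|\Delta\|=O(H^{-1/2})$, the matrix in (8) equals

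$$I-\theta\xi\,\mathbf e_0\mathbf e_0^\top+O(1/\ell)$$

in spectral norm. We also have
$$\frac1\theta\le1+\frac{\epsilon_1}\beta\le1+\frac{\ell+1}{2\pi+\varepsilon}.$$
So $\theta\xi\ge1+\varepsilon/(4\pi)$ for large $H$. The matrix $I-\theta\xi\,\mathbf e_0\mathbf e_0^\top$ then has negative determinant, and its inverse has norm at most $\max(1,4\pi/\varepsilon)$. For large $H$, the segment joining it to the real matrix in (8) contains no singular matrix. Hence $\det(I+M)<0$.

Since $\det(tI+M)\to+\infty$ as $t\to\infty$, the matrix $M$ has a real eigenvalue below $-1$. Lemma A.2(ii) applies. ∎

### A.6 All together: proof of Theorem 3.2

**(c)** Safety follows from Appendices A.2 and A.3 with Lemma A.2(i). Appendix A.4 proves the four-feature claim. Its condition $\beta(1-\beta)^2H\ge10^6$ holds for $4\cdot10^6/H\le\beta\le1/2$ and for $1/2\le\beta\le1-1500/\sqrt H$. Appendix A.5 covers the rest of the stated window.

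**(b)** Suppose $0<\beta<1$. Apply Appendix A.4 with an effective discount $g'<1$ close enough to $1$. The resulting pair is also admissible for $g=1$, so Lemma A.2(ii) applies.

If $\beta=0$, then $M_{\eta,T}=(I-\eta A)^T$, so $(\kappa,\lambda)$ is not destabilizing.

If $\beta=1$, then $L=(1+\kappa)C$. For $\eta\|L\|<1$, the matrix $Y=\eta\sum_{j<T}(I-\eta L)^j$ satisfies $0\prec Y\preceq C^{-1}$. An eigenpair $(\mu,v)$ of $M_{\eta,T}$ obeys $Av=(1-\mu)Y^{-1}v$. Hence

$$\mu=1-t+tk,\qquad t=\frac{v^*Cv}{v^*Y^{-1}v}\in(0,1],\qquad k=\frac{v^*Bv}{v^*Cv},\qquad|k|\le1 .$$

So $|\mu|\le1$, and $(\kappa,\lambda)$ is not destabilizing.

**(a)** Let $g>1$ and $s>0$. Take

$$C=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad A=\delta\begin{pmatrix}-1&1\\-3&2\end{pmatrix},\qquad B=C-A,$$

with $\delta>0$. The matrix $A$ has positive trace and determinant, so it is stable. As $\delta\to0$, we have $K\to I$ and $L\to sC$. For small $\delta$ the pair is therefore admissible and $L$ is stable. Moreover,

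$$\operatorname{tr}M(\infty)=2-\operatorname{tr}(L^{-1}A)=2+\frac\delta{2s}+O(\delta^2)>2 .$$

Thus $\rho(M(\infty))>1$, and Lemma A.2(ii) completes the proof. ∎
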